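\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A Short Proof of Local Stability\\ for a Lossless Multilevel Power System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency and voltage dynamics in a distribution network are coupled through the power flows. Wu, van Schuppen and Lin proved that a synchronous state of their multilevel model is locally asymptotically stable, modulo uniform phase shifts. Their main hypotheses are lossless lines, positive system parameters, line angles below $\pi/2$, and a bound on the angle--voltage coupling. This paper proves the theorem from one inequality, one identity for an eigenvector, and Lyapunov's linearization theorem. The argument needs no Schur complement, no invariance principle, and no distinction between types of eigenvalues. It yields exponential convergence, and local uniqueness of the synchronous state no longer has to be assumed.
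\end{abstract}
\begin{quote}
\textbf{Keywords:} power distribution network; synchronous state; exponential stability.
\end{quote}

\section{Introduction}\label{sec:introduction}
A distribution network with many renewable sources has little inertia, so its frequencies and voltages have to be studied together. Wu, van Schuppen and Lin \cite{Wu} describe the upper levels of such a network by swing equations coupled to first-order voltage equations. Their main theorem \cite[Th.~5.8]{Wu} gives local asymptotic stability of a synchronous state for a lossless network with positive parameters, line angles below $\pi/2$, and sufficiently weak angle--voltage coupling. The purpose of this paper is to simplify its proof.

One approach to such results uses an energy function. Equations of the same form were analyzed by Schiffer et al.\ \cite{Schiffer} through a port-Hamiltonian description; see also \cite{DePersis}. In \cite{Wu}, the Hessian of the energy is shown to be positive definite in three lemmas, which rest on connectivity, Gershgorin disks and a Schur complement. Taylor estimates then provide an invariant set, and convergence follows from LaSalle's principle and an assumption of local uniqueness.

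A second approach locates the spectrum of the linearized system. The work closest to ours is that of Sharafutdinov et al.\ \cite{Sharafutdinov} on the third-order generator model, whose linearization has the same structure. They treat nonreal and real eigenvalues by two different arguments (their Lemmas 1 and 2), and then examine the resulting symmetric matrix by a Schur complement and Gershgorin disks. For related models, Nishino et al.\ \cite{Nishino} apply an inertia theorem, and Ba\v{c}i\'c et al.\ \cite{Bacic} count unstable modes along a homotopy. For constant generator voltages, Ginzburg-Ganz et al.\ \cite{Ginzburg} exclude imaginary and zero eigenvalues separately and then count dimensions of invariant subspaces. These works also obtain conditions for instability, which the theorem of \cite{Wu} does not require.

We follow the second approach and test the eigenvalue equation against the \emph{velocity} of the mode. This is the classical energy balance of a damped mode; see \cite{Mehl} for dissipative Hamiltonian systems in general. Neither this device nor the principle that a positive definite Hessian gives stability is new. Here the device excludes the whole closed right half-plane in one step, including the eigenvalue zero, and the terms due to the reference node cancel. The contributions are the following.
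\begin{enumerate}
\item The three matrix lemmas of \cite{Wu} are replaced by one inequality. The coupling condition itself forces the positivity that the first two lemmas establish.
\item Under the four hypotheses named above, one identity shows that the Jacobian is Hurwitz. This proves \cite[Th.~5.8]{Wu} with exponential convergence and without the uniqueness assumption.
\end{enumerate}

Section~\ref{sec:problem} recalls the model and the hypotheses, and Section~\ref{sec:open} contains the entire proof. Two supplements follow, on which that proof does not depend. Section~\ref{sec:region} recovers the explicit radius used in the proof in \cite{Wu}. Section~\ref{sec:performance} shortens the proof of the other theorem of \cite{Wu}, a cost bound for a stabilizing linear feedback. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
The buses are numbered $1,\dots,n$ with $n\ge2$. In \cite{Wu} they are the $111$ buses of Levels 3, 4, and 5 and form a tree, but the topology plays no role below. We write $\theta_{ij}=\theta_i-\theta_j$. The vector of ones is $\bm1$, the conjugate transpose is $^\dagger$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

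\begin{defn}{\em Lossless open-loop power system.}
The phase angle $\theta_i$, frequency $\omega_i$ and voltage $v_i>0$ of bus $i$ obey
\begin{equation}\label{model}
\begin{aligned}
\dot\theta_i&=\omega_i,\\
m_i\dot\omega_i&=-d_i\omega_i+P_i-\sum_{j}b_{ij}v_iv_j\sin\theta_{ij},\\
\tau_i\dot v_i&=-k_iv_i+Q_i+\sum_{j}b_{ij}v_iv_j\cos\theta_{ij},
\end{aligned}
\end{equation}
with real constant coefficients. The sums include $j=i$. A triple $(\bm\theta^*,\omega^*,\bm v^*)$ is a synchronous state if $(\bm\theta^*+t\omega^*\bm1,\ \omega^*\bm1,\ \bm v^*)$ solves \eqref{model}. This solution is its synchronous-state trajectory.
\end{defn}

As in \cite{Wu}, a synchronous state is assumed to exist and is fixed. The potential used there is
\[
U(\bm\theta,\bm v)=\sum_i\bigl[(d_i\omega^*-P_i)\theta_i+k_iv_i-Q_i\ln v_i\bigr]-\frac12\sum_{i,j}b_{ij}v_iv_j\cos\theta_{ij}.
\]
Its gradients $\bm p=\nabla_{\theta}U$ and $\bm q=\nabla_{v}U$ have the entries
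\[
p_i=d_i\omega^*-P_i+\sum_jb_{ij}v_iv_j\sin\theta_{ij},\qquad
q_i=k_i-\frac{Q_i}{v_i}-\sum_jb_{ij}v_j\cos\theta_{ij},
\]
since $b_{ij}=b_{ji}$ will be assumed throughout. Both vanish at the synchronous state and are unchanged by a uniform phase shift.

\begin{defn}{\em Deviation system.}
Fix a reference node $g$ and put
\[
y_i=\theta_{ig}-\theta^*_{ig},\qquad w_i=\omega_i-\omega^*,\qquad z_i=v_i-v_i^*.
\]
Since $y_g=0$, the vector $\widetilde{\bm x}=(\bm y,\bm w,\bm z)$ has $3n-1$ free coordinates. With $\bm M=\mathrm{diag}(m_i)$, $\bm D=\mathrm{diag}(d_i)$ and $\bm T(\bm v)=\mathrm{diag}(\tau_i/v_i)$, system \eqref{model} becomes
\begin{equation}\label{deviation}
\dot{\bm y}=\bm w-w_g\bm1,\qquad
\bm M\dot{\bm w}+\bm D\bm w=-\bm p,\qquad
\bm T(\bm v)\dot{\bm z}=-\bm q,
\end{equation}
where $\bm p$ and $\bm q$ are evaluated at $(\bm\theta^*+\bm y,\bm v^*+\bm z)$.
\end{defn}

This is system (3) of \cite{Wu}, with the $i$th voltage equation divided by $v_i$. We lift the angle deviations to real numbers, starting from representatives of least modulus. Bounds for the lifts then also hold on the torus.

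Put $a_{ij}=b_{ij}\cos\theta_{ij}^*$ and $s_{ij}=b_{ij}\sin\theta_{ij}^*$. Differentiation of $\bm p$ and $\bm q$ gives the symmetric matrix
\[
\bm H=\nabla^2U(\bm\theta^*,\bm v^*)=\begin{bmatrix}\bm K&\bm S\\ \bm S^\top&\bm N\end{bmatrix},
\]
whose $n\times n$ blocks have the following entries, where $j\ne i$:
\begin{align*}
K_{ii}&=\sum_{l\ne i}a_{il}v_i^*v_l^*, & S_{ii}&=\sum_{l\ne i}s_{il}v_l^*, & N_{ii}&=\frac{Q_i}{(v_i^*)^2}-b_{ii},\\
K_{ij}&=-a_{ij}v_i^*v_j^*, & S_{ij}&=s_{ij}v_i^*, & N_{ij}&=-a_{ij}.
\end{align*}
The invariance of $\bm p$ and $\bm q$ under phase shifts, together with the symmetry of $\bm H$, gives
\begin{equation}\label{shift}
\begin{bmatrix}\bm1^\top&\bm0^\top\end{bmatrix}\bm H=\bm0.
\end{equation}

\begin{assum}{\em Hypotheses on the network and its synchronous state.}\label{assump}
\begin{enumerate}
\item \textbf{Lines.} For $i\ne j$, $b_{ij}=b_{ji}>0$ if a line joins $i$ and $j$, and $b_{ij}=0$ otherwise.
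\item \textbf{Angles.} $|\theta_{ij}^*|<\pi/2$ on every line.
\item \textbf{Parameters.} $m_i,d_i,\tau_i,v_i^*>0$ for all $i$.
\item \textbf{Coupling condition.} Let $\ell$ be the least eigenvalue of the matrix $\bm V_{\theta\theta}$ obtained from $\bm K$ by deleting row and column $g$. Put
\[
\mu_i=\frac{Q_i}{(v_i^*)^2}-\sum_{j}a_{ij},\qquad \mu=\min_i\mu_i,\qquad C_1=\sum_{i,j}S_{ij}^2,\qquad C_2=\ell\mu .
\]
It is required that $C_2>C_1$.
\end{enumerate}
\end{assum}

\begin{rem}
These hypotheses are contained in items (1), (2), (3) and (6) of \cite[Assumption~5.3]{Wu}, and the constants $C_1,C_2$ are the same. No sign is assumed for $\ell$ or $\mu$.
\end{rem}

\section{Stability analysis of the open-loop power system}\label{sec:open}
The only result that we quote is Lyapunov's linearization theorem \cite[Cor.~4.3]{Khalil}. It states that if $\bm f$ is continuously differentiable near $\bm0$, $\bm f(\bm0)=\bm0$, and all eigenvalues of its Jacobian at $\bm0$ have negative real part, then the origin of $\dot{\bm x}=\bm f(\bm x)$ is locally exponentially stable.

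\begin{lem}\label{lem:H}
Under Assumption~\ref{assump}, $\bm\xi^\dagger\bm H\bm\xi>0$ for every nonzero $\bm\xi=(\bm y,\bm z)\in\mathbb C^{2n}$ with $y_g=0$.
\end{lem}
\textit{Proof: }
For $i\ne j$ we have $a_{ij}=a_{ji}\ge0$, so
\begin{align*}
\bm y^\dagger\bm K\bm y&=\sum_{i<j}a_{ij}v_i^*v_j^*|y_i-y_j|^2\ge0,\\
\bm z^\dagger\bm N\bm z&=\sum_{i<j}a_{ij}|z_i-z_j|^2+\sum_i\mu_i|z_i|^2\ge\mu\|\bm z\|^2 .
\end{align*}
The first line holds for all $\bm y$ and gives $\ell\ge0$. Hence $\ell\mu>C_1\ge0$ forces $\ell>0$ and $\mu>0$. By $y_g=0$ and the Cauchy--Schwarz inequality,
\[
\bm\xi^\dagger\bm H\bm\xi\ \ge\ \ell\|\bm y\|^2-2\sqrt{C_1}\,\|\bm y\|\|\bm z\|+\mu\|\bm z\|^2 ,
\]
and the right-hand side is positive because $C_1<\ell\mu$.
\hfill$\square$

\begin{thm}{\em Local exponential stability of the synchronous-state trajectory.}\label{thm:main}
Under Assumption~\ref{assump}, there are $\delta_0,\Gamma,\beta>0$ such that every solution of \eqref{deviation} with $\|\widetilde{\bm x}(0)\|<\delta_0$ exists for all $t\ge0$ and satisfies
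\begin{equation}\label{decay}
\|\widetilde{\bm x}(t)\|\le\Gamma e^{-\beta t}\|\widetilde{\bm x}(0)\|.
\end{equation}
In particular, given $\epsilon>0$, the condition $\|\widetilde{\bm x}(0)\|<\delta(\epsilon)=\min\{\delta_0,\epsilon/\Gamma\}$ implies that $\|\widetilde{\bm x}(t)\|<\epsilon$ for all $t\ge0$ and that $\widetilde{\bm x}(t)\to\bm0$.
\end{thm}
\textit{Proof: }
Since $\bm q$ vanishes at the origin, $\bm T(\bm v)$ enters the linearization of \eqref{deviation} only through $\bm T=\bm T(\bm v^*)$. An eigenvalue $\lambda$ of the Jacobian, with complex eigenvector $(\bm y,\bm w,\bm z)\ne\bm0$ and $y_g=0$, therefore satisfies
\begin{equation}\label{eigen}
\lambda\bm y=\bm w-w_g\bm1,\qquad
\bm H\bm\xi+\begin{bmatrix}(\lambda\bm M+\bm D)\bm w\\ \lambda\bm T\bm z\end{bmatrix}=\bm0,\qquad \bm\xi=(\bm y,\bm z).
\end{equation}
By the first equation, the velocity $\bm\eta=(\bm w,\lambda\bm z)$ equals $\lambda\bm\xi+w_g(\bm1,\bm0)$. Thus $\bm\eta^\dagger\bm H\bm\xi=\bar\lambda\,\bm\xi^\dagger\bm H\bm\xi$ by \eqref{shift}. Multiply the second equation by $\bm\eta^\dagger$ and take real parts:
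\begin{equation}\label{balance}
(\operatorname{Re}\lambda)\bigl(\bm\xi^\dagger\bm H\bm\xi+\bm w^\dagger\bm M\bm w\bigr)+\bm w^\dagger\bm D\bm w+|\lambda|^2\bm z^\dagger\bm T\bm z=0 .
\end{equation}
Suppose that $\operatorname{Re}\lambda\ge0$. By Lemma~\ref{lem:H} and $\bm M,\bm D,\bm T\succ0$, every term of \eqref{balance} is nonnegative, so $\bm w=\bm0$ and $\lambda\bm z=\bm0$. Then \eqref{eigen} gives $\bm H\bm\xi=\bm0$, and Lemma~\ref{lem:H} gives $\bm\xi=\bm0$. The eigenvector vanishes, which is a contradiction. Hence the Jacobian is Hurwitz, and the linearization theorem yields \eqref{decay}.
\hfill$\square$

\begin{rem}
The last sentence of Theorem~\ref{thm:main} is the conclusion of \cite[Th.~5.8]{Wu}: local asymptotic stability of the synchronous-state trajectory modulo uniform phase shifts. The estimate \eqref{decay} gives two further facts. The origin is the only equilibrium of \eqref{deviation} with $\|\widetilde{\bm x}\|<\delta_0$, so the synchronous state is locally unique up to a phase shift. Also, $w_g$ is integrable along the solutions in the theorem, so all the differences $\theta_i(t)-\theta_i^*-t\omega^*$ converge to one common shift.
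\end{rem}

\section{An explicit stability region}\label{sec:region}
Theorem~5.8 of \cite{Wu} asserts that some $\delta(\epsilon)$ exists, and this has now been proved. Its original proof works with a particular value, specified in \cite[Assumption~5.3(7)]{Wu}. We show that this value, even multiplied by $\sqrt2$, remains valid without the uniqueness assumption. The confinement step follows \cite{Wu}. The convergence step adds a cross term to the energy, a standard device that is used for power networks in \cite{Choi,Weitenberg}.

The energy function is
\[
V(\widetilde{\bm x})=\tfrac12\bm w^\top\bm M\bm w+U(\bm\theta^*+\bm y,\bm v^*+\bm z)-U(\bm\theta^*,\bm v^*).
\]
It vanishes with its gradient at the origin of $\mathbb R^{3n-1}$. By Lemma~\ref{lem:H}, the extreme eigenvalues $h_1\le h_2$ of $\nabla^2V(\bm0)$ are positive.

\begin{prop}{\em Explicit radius.}\label{prop:radius}
Let Assumption~\ref{assump} hold, and let $L>0$ and $0<r<3h_1/L$. Suppose, as in \cite{Wu}, that the ball $\Omega_r=\{\|\widetilde{\bm x}\|\le r\}$ lies in the domain $\{v_i>0\text{ for all }i\}$ of $V$ and that $\nabla^2V$ is $L$-Lipschitz on $\Omega_r$. Put $c_1=h_1/2-Lr/6$ and $c_2=h_2/2+Lr/6$. If
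\[
\|\widetilde{\bm x}(0)\|<\sqrt{c_1/c_2}\,\min\{\epsilon,r\},
\]
then $\|\widetilde{\bm x}(t)\|<\epsilon$ for all $t\ge0$, and $\widetilde{\bm x}(t)\to\bm0$ exponentially.
\end{prop}
\textit{Proof: }
Write $\bm x$ for $\widetilde{\bm x}$ and let $\phi(s)=h_1s^2/2-Ls^3/6$. On $\Omega_r$, Taylor's formula for $V$ and for $\nabla V$ gives
\begin{equation}\label{taylor}
c_1\|\bm x\|^2\le\phi(\|\bm x\|)\le V(\bm x)\le c_2\|\bm x\|^2,\qquad
\bm x^\top\nabla V(\bm x)\ge\bigl(h_1-\tfrac L2\|\bm x\|\bigr)\|\bm x\|^2 .
\end{equation}
The sine terms cancel in $\bm1^\top\bm p$, so this sum is constant, and it is zero at the origin. Hence \eqref{deviation} gives
\begin{equation}\label{dissipation}
\dot V=\bm w^\top\bm M\dot{\bm w}+\bm p^\top\bm w+\bm q^\top\dot{\bm z}=-\bm w^\top\bm D\bm w-\dot{\bm z}^\top\bm T(\bm v)\dot{\bm z}\le0 .
\end{equation}

\emph{Confinement.} The maximum of $\phi$ on $[0,r]$ is attained at $\rho=\min\{r,2h_1/L\}$, and $\phi$ increases strictly on $[0,\rho]$. From
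\[
c_2\|\bm x(0)\|^2<c_1r^2=\phi(r)\le\phi(\rho)\le c_2\rho^2
\]
we get $\|\bm x(0)\|<\rho$ and $V(\bm x(0))=\phi(\rho_0)$ for some $\rho_0\in[0,\rho)$. As long as $\|\bm x(t)\|\le\rho$, \eqref{taylor} and \eqref{dissipation} give $\phi(\|\bm x(t)\|)\le\phi(\rho_0)$, that is, $\|\bm x(t)\|\le\rho_0$. By continuity the solution stays in the compact ball $\Omega_{\rho_0}$ and exists for all $t\ge0$. Moreover, $c_1\|\bm x(t)\|^2\le V(\bm x(0))<c_1\epsilon^2$.

\emph{Convergence.} Let $\sigma=h_1-L\rho_0/2>0$ and $Z=\bm y^\top\bm M\bm w$. By \eqref{deviation},
\[
\dot Z+\bm x^\top\nabla V=(2\bm w-w_g\bm1)^\top\bm M\bm w-\bm y^\top\bm D\bm w-\bm z^\top\bm T(\bm v)\dot{\bm z}.
\]
By \eqref{dissipation} and the Cauchy--Schwarz inequality, the right-hand side is at most a constant times $\|\bm x\|(-\dot V)^{1/2}$ on $\Omega_r$. It is therefore at most $\frac\sigma2\|\bm x\|^2-\gamma\dot V$ for every sufficiently large constant $\gamma$. Since $\bm x^\top\nabla V\ge\sigma\|\bm x\|^2$ on $\Omega_{\rho_0}$, the function $W=\gamma V+Z$ satisfies $\dot W\le-\frac\sigma2\|\bm x\|^2$. For large $\gamma$, \eqref{taylor} and $|Z|\le\|\bm M\|\|\bm x\|^2$ also give $\|\bm x\|^2\le W\le c_3\|\bm x\|^2$ with some $c_3>0$. Thus $\dot W\le-\sigma W/(2c_3)$, and $\bm x(t)$ decays exponentially.
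\hfill$\square$

\section{Performance of the closed-loop power system}\label{sec:performance}
The other theorem of \cite{Wu} compares a distributed feedback $\bm F_d$ with the centralized optimal feedback $\bm F_c$. The system is the linearized model $\dot{\bm x}=\bm A\bm x+\bm B\bm u$, and the cost is $\int_0^\infty(\bm x^\top\bm Q_{xx}\bm x+\bm u^\top\bm Q_{uu}\bm u)\,\mathrm dt$ with positive definite weights. Let $\bm\Pi$ be the symmetric stabilizing solution of
\[
\bm\Pi\bm A+\bm A^\top\bm\Pi+\bm Q_{xx}=\bm\Pi\bm B\bm Q_{uu}^{-1}\bm B^\top\bm\Pi .
\]
As in \cite{Wu}, put $\bm F_c=-\bm Q_{uu}^{-1}\bm B^\top\bm\Pi$ and $J_c^*=\bm x(0)^\top\bm\Pi\bm x(0)$, and let $J_d$ be the cost of $\bm u=\bm F_d\bm x$.

\begin{prop}{\em Bound on the cost difference.}
Suppose that $\bm A_d=\bm A+\bm B\bm F_d$ is Hurwitz. Let $\bm\Sigma$ solve $\bm A_d^\top\bm\Sigma+\bm\Sigma\bm A_d=-\bm I$, and let $\bm\Delta=(\bm F_d-\bm F_c)^\top\bm Q_{uu}(\bm F_d-\bm F_c)$. Then
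\[
0\le J_d-J_c^*\le\lambda_{\max}(\bm\Sigma)\,\|\bm\Delta\|\,\|\bm x(0)\|^2 .
\]
\end{prop}
\textit{Proof: }
Along $\dot{\bm x}=\bm A_d\bm x$, the usual completion of the square, also used in \cite{Wu}, writes the integrand of $J_d$ as $\bm x^\top\bm\Delta\bm x-\frac{\mathrm d}{\mathrm dt}(\bm x^\top\bm\Pi\bm x)$. Hence $J_d-J_c^*=\int_0^\infty\bm x^\top\bm\Delta\bm x\,\mathrm dt$. It remains to note that $\bm\Delta\succeq0$, and that $\frac{\mathrm d}{\mathrm dt}(\bm x^\top\bm\Sigma\bm x)=-\|\bm x\|^2$ gives $\int_0^\infty\|\bm x\|^2\,\mathrm dt=\bm x(0)^\top\bm\Sigma\bm x(0)$.
\hfill$\square$

\medskip
This implies \cite[Th.~8.2]{Wu}, where the bound carries the extra factor $\lambda_{\max}(\bm\Sigma)/\lambda_{\min}(\bm\Sigma)\ge1$.

\section{Conclusion}\label{sec:conclusion}
For the lossless model under Assumption~\ref{assump}, the stability theorem of Wu, van Schuppen and Lin follows by linearization from Lemma~\ref{lem:H} and the identity \eqref{balance}. The convergence is exponential, and local uniqueness is a consequence. The identity depends on the symmetry of $\bm H$. Line losses generally destroy this symmetry, so lossy networks are not covered and are a natural subject for further work.

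\end{document}
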